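# How Fine Can the Grid Be? Sharp Limits of Simultaneous Inference for Partially Observed Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands for the mean of a partially observed functional time series can be built without a functional CLT, by interpolating confidence intervals over a grid. Bastian and Kutta (2026) study this method for Hölder means and for a grid size $p$ that is polynomial in the sample size $N$. We determine how far both restrictions can be relaxed. Suppose that the supremum of the noise has four moments, that noise and missingness are independent of each other, and that both are $\vartheta$-Hölder in mean square with geometrically decaying physical dependence. The maximum deviation over an equidistant grid then has its Gaussian limit in every such model if and only if $\Lambda(p)=\mathcal O(N^{1/3})$. Here $\Lambda=\log$ for $\vartheta<1/2$ and $\Lambda=\log\log$ for $\vartheta=1/2$. For independent curves these scales become $\log\log$ and the iterated logarithm $\log^*$, so the largest admissible grid can be a tower of exponentials. The interpolated band tolerates a modulus of continuity $\omega$ of the mean exactly when $\omega(h)=o(\Lambda(1/h)^{-3/2})$. We also treat arbitrary procedures. In the first three cases, honest bands of width $N^{-1/2}$ exist if and only if $\omega(h)=\mathcal O(\Lambda(1/h)^{-1/2})$. In the fourth they exist for every modulus.

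## 1 Introduction

This article concerns the limits of simultaneous inference in Functional Data Analysis (FDA). The data are curves $X_1(\cdot),\dots,X_N(\cdot)$, for example the daily records of a sensor, and the goal is a simultaneous confidence band (SCB) for their mean $\mu(\cdot)$. Such curves are usually serially dependent, and parts of them are lost when the sensor fails.

Estimation from partially observed curves is studied by Kraus (2015), and SCBs for partially observed time series are constructed by Sun et al. (2026) and Bastian and Kutta (2026). The latter authors form confidence intervals at $p$ grid points and interpolate their edges. Their band has width of order $N^{-1/2}$ even when the empirical mean obeys no functional CLT. Bastian (2026) develops the approach for independent, complete curves with $2+\delta$ moments. Both of these works take $p$ polynomial in $N$. The mean then has to be smooth enough to be interpolated from polynomially many points.

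Some restriction on $p$ is unavoidable. Hahn (1977a,b) characterized the bounds on mean square increments that imply the CLT in $\mathcal C[0,1]$, and $\mathbb E|X(t)-X(s)|^2\le|t-s|^{2\vartheta}$ does so only for $\vartheta>1/2$. Partial observation leads to the complementary range $\vartheta\le1/2$. Hahn's theorem does not say at which resolution a failure of the CLT becomes visible, and this resolution is what limits the grid method.

Our first contribution is *a necessary and sufficient condition on the grid size, under moment and dependence assumptions of the type used by Bastian and Kutta.* For independent curves with $\vartheta=1/2$ and four moments, $p$ may be a tower of twos of height $\mathcal O(N^{1/3})$. For every faster growing sequence of grids we construct one model in which the coverage tends to zero along a subsequence. Geometrically decaying dependence, however fast the rate, reduces the tower to two exponentials. As a consequence, we obtain the exact smoothness of the mean that the interpolated band requires.

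Our second contribution is *a sharp quantitative form of the failure of the CLT.* Consider $N$ i.i.d. centered processes, bounded by one, with $\mathbb E|X(t)-X(s)|^2\le|t-s|$. In the worst case, the expected maximum of their sum over $p$ equidistant points has exact order $\sqrt N+\min\{N,\log^*p\}$.

Our third contribution is *a lower bound for all confidence bands, together with a median-corrected band that attains the resulting smoothness threshold.* Under our assumptions, independent and complete curves admit root-$N$ bands for every modulus of continuity of the mean. Serial dependence destroys this property. For $\vartheta<1/2$, so does missingness alone.

Section 2 contains the model and the results. All proofs are given in the Supplement.

### 1.1 Notation

We write $|f|_\infty$ for the supremum norm on $[0,1]$ and $\|Y\|_q$ for the $q$-norm of a random variable. Logarithms are to base 2, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value of at most 1. We put $D_k=\{j2^{-k}:0\le j\le 2^k\}$ and $[t]_k=2^{-k}\lfloor2^kt\rfloor$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ that vanishes exactly at $0$. The set $\mathcal M_\omega$ consists of all $\mu$ with $|\mu(t)-\mu(s)|\le\omega(|t-s|)$ for all $s,t$.

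## 2 Mathematical Theory

Section 2.1 deals with the interpolated empirical mean and Section 2.2 with arbitrary bands.

### 2.1 The largest admissible grid

Let $X_i=\mu+\varepsilon_i$, where $\mu\in\mathcal C[0,1]$ and the noise $\varepsilon_i$ is centered with continuous paths. We observe $(O_i,O_iX_i)$ for $1\le i\le N$, where $O_i(t)\in\{0,1\}$ indicates whether curve $i$ is recorded at $t$. Put $\pi(t)=\mathbb EO_i(t)$. In the framework of Wu (2005), we suppose that

$$
(\varepsilon_i(t),O_i(t))=(G_1(t,\mathcal F_i),G_2(t,\mathcal F_i)),\qquad\mathcal F_i=(\dots,\eta_{i-1},\eta_i),
$$

with i.i.d. innovations $\eta_i$ and measurable filters. The sequences $(\varepsilon_i)$ and $(O_i)$ are independent. We may therefore let them be driven by two independent components of $\eta_i$. A prime indicates that $\eta_0$ has been replaced by an independent copy.

Fix $q>2$, $\vartheta\in(0,1/2]$, $\chi\in(0,1)$ and $M\ge4$. We impose the following conditions for all $s,t\in[0,1]$, all $i\ge0$ and $\xi\in\{\varepsilon,O\}$.

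- **(A)** (Moments) $\big\||\varepsilon_0|_\infty\big\|_q\le M$.
- **(B)** (Observation probability) $\pi(t)\ge1/M$ and $|\pi(t)-\pi(s)|\le M|t-s|^\vartheta$.
- **(C)** (Dependence of values) $\|\xi_i(t)-\xi_i'(t)\|_2\le M\chi^i$.
- **(D)** (Dependence of increments) $\|\xi_i(t)-\xi_i(s)-\xi_i'(t)+\xi_i'(s)\|_2\le M\chi^i|t-s|^\vartheta$.
- **(E)** (Long-run variance) $\sum_{k\in\mathbb Z}\operatorname{Cov}(\varepsilon_0(t),\varepsilon_k(t))\ge1/M$.

Let $\mathcal P_{\rm dep}$ be the class of all such mechanisms $(\varepsilon_i,O_i)_i$. Let $\mathcal P_{\rm ind}$ be the subclass in which $(\varepsilon_i,O_i)$ depends on $\eta_i$ only.

**Remark 2.1** (Discussion of Assumptions). For $q=4$ these are the conditions of Bastian and Kutta (2026), with three changes. We drop the Hölder condition on $\mu$. We state (C) for the 2-norm rather than the 3-norm, which for $q=4$ only affects the constants. We also include the lag $i=0$ in (D). That lag enters their proof that the limit process is continuous, and without it (D) is void for independent data.

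The range $\vartheta\le1/2$ is the relevant one. Indeed, (B) and (D) give $\mathbb P(O_i(s)\ne O_i(t))\le C|t-s|^{2\vartheta}$. For $\vartheta>1/2$, subdividing $[s,t]$ would show that $O_i(s)=O_i(t)$ almost surely. The random interval and waiting time schemes of Bastian and Kutta both have $\vartheta=1/2$.

Define $\hat N(t)=\sum_{i\le N}O_i(t)$ and $\hat\mu(t)=\hat N(t)^{-1}\sum_{i\le N}O_i(t)X_i(t)$, with $0/0=0$. For the grid $\mathcal T_p=\{j/p:0\le j\le p\}$, $p\ge4$, put

$$
\widehat T_N=\sqrt N\max_{t\in\mathcal T_p}|\hat\mu(t)-\mu(t)|.
$$

Let $Z_i=O_i\varepsilon_i$, and let $W$ be the centered Gaussian process with

$$
\operatorname{Cov}(W(s),W(t))=\frac1{\pi(s)\pi(t)}\sum_{k\in\mathbb Z}\operatorname{Cov}(Z_0(s),Z_k(t)).
$$

Bastian and Kutta write $O_iX_i$ in place of $Z_i$. The two formulas agree if $\mu\equiv0$ or $O_i\equiv1$. In general $Z_i$ is needed, because $\hat\mu-\mu=\hat N^{-1}\sum_iZ_i$ wherever $\hat N>0$.

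The process $W$ has a continuous version. Let $z_{1-\alpha}$ be the $(1-\alpha)$-quantile of $|W|_\infty$, and let $\mathcal I_p$ denote linear interpolation over $\mathcal T_p$. The interpolated band is

$$
\hat C^\pm=\mathcal I_p\hat\mu\pm z_{1-\alpha}N^{-1/2}.\tag{2.1}
$$

From now on, $\mathcal P$ is one of the following four classes, $\Lambda$ is the associated scale, and $\kappa=(q-2)/(2q-2)$. For $q=4$ we have $\kappa=1/3$.

| $\Lambda(p)$ | $\vartheta<1/2$ | $\vartheta=1/2$ |
|---|---|---|
| $\mathcal P_{\rm dep}$ | $\log p$ | $\log\log p$ |
| $\mathcal P_{\rm ind}$ | $\log\log p$ | $\log^*p$ |

**Example 2.2** (Spike trains). We describe informally where these scales come from. Take a periodic train of spikes of height one and period $w$, shifted at random. Condition (D) permits this if the flat top of each spike is narrow enough. For $\vartheta<1/2$ its width can be a power of $w$. For $\vartheta=1/2$ we give the spike a logarithmic profile, and its top is exponentially small in $1/w$.

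Now let the period of a second curve be smaller than the tops of the first. Whatever the two shifts are, some spikes of the two curves overlap. Repeating this with $L$ independent curves produces a sum of height $L$. The interval carrying this sum is doubly exponentially short for $\vartheta<1/2$, and its inverse length is a tower for $\vartheta=1/2$. Under serial dependence no nesting is required, since one spike can stay in place for $L$ periods.

**Theorem 2.3.** Let $\mathcal P$ be one of the four classes above and let $p=p_N\to\infty$.

i) If $\Lambda(p_N)=\mathcal O(N^\kappa)$, then $\widehat T_N\overset d\to|W|_\infty$ for every $P\in\mathcal P$ and every $\mu\in\mathcal C[0,1]$.

ii) If $\limsup_N\Lambda(p_N)/N^\kappa=\infty$, then there is a single $P\in\mathcal P$ under which $\widehat T_N\overset{\mathbb P}\to\infty$ along a subsequence, for every $\mu$. It can be chosen with $O_i\equiv1$.

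In case ii), the coverage of (2.1) tends to zero along the subsequence, even for a constant mean. For bounded independent curves, the same arguments give a nonasymptotic statement.

**Corollary 2.4.** Let $\Lambda$ be the scale of $\mathcal P_{\rm ind}$. For all $N\ge1$ and $p\ge4$,

$$
\sup\ \mathbb E\max_{t\in\mathcal T_p}\Big|\sum_{i=1}^N\xi_i(t)\Big|\ \asymp\ \sqrt N+\min\{N,\Lambda(p)\}.
$$

The supremum is over i.i.d. centered continuous processes with $|\xi_i|_\infty\le1$ and $\|\xi_i(t)-\xi_i(s)\|_2\le|t-s|^\vartheta$. The implied constants depend only on $\vartheta$.

Bastian and Kutta remark that their Hölder condition can be weakened. The next result says by how much, as far as the mean is concerned.

**Corollary 2.5.** Let $\alpha\in(0,1)$ and let $\omega$ be a modulus. There is a sequence $p_N\to\infty$ for which (2.1) has asymptotic coverage $1-\alpha$ at every $(P,\mu)\in\mathcal P\times\mathcal M_\omega$ if and only if

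$$
\omega(h)=o\big(\Lambda(1/h)^{-(q-1)/(q-2)}\big),\qquad h\downarrow0.\tag{2.2}
$$

**Remark 2.6** (Related Approaches). High-dimensional Gaussian approximations do not use an increment condition such as (D). Under physical dependence, Jirak et al. (2026) obtain an error of order $\log p/\sqrt N$ when the Gaussian width is bounded and dependence coefficients of moment order about $\log(Np)$ are uniformly controlled. Such bounds stop at singly exponential $p$, and this one needs far more moments than (A) provides.

Random spikes are a classical source of counterexamples to the CLT in $\mathcal C[0,1]$; see Strassen and Dudley (1969), Dudley (1974) and Hahn (1977a,b). Our constructions follow that tradition. Our upper bound uses the dyadic argument behind the Rademacher–Menshov inequality, applied to one curve at a time. The additional step is to count curves: near any grid point, only $\mathcal O(\Lambda(p)+\log N)$ of them can oscillate appreciably below a polynomial scale. To the best of our knowledge, the thresholds in Theorem 2.3 and Corollary 2.4 are new.

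### 2.2 Limits for arbitrary confidence bands

A *band* is any pair of $\mathcal C[0,1]$-valued statistics $\hat C^-\le\hat C^+$, and its width is $|\hat C^+-\hat C^-|_\infty$. It is *honest* if it contains $\mu$ with probability at least $1-\alpha$ for all $(P,\mu)\in\mathcal P\times\mathcal M_\omega$. We say that *root-$N$ bands exist* if some sequence of bands is honest for all large $N$ and has width $\mathcal O_{\mathbb P}(N^{-1/2})$ uniformly over this class. Bands may depend on $\omega$ and on the constants defining $\mathcal P$.

To go beyond (2.2), we use the empirical mean on a polynomial grid and estimate finer increments by medians. Put

$$
K=\Big\lceil\frac4\vartheta\log N\Big\rceil,\qquad g(k)=\begin{cases}\lceil k/(1+\vartheta)\rceil,&\vartheta<1/2,\\ \lceil4\log k\rceil,&\vartheta=1/2.\end{cases}\tag{2.3}
$$

Given an integer $n\ge K$, define the levels

$$
k_0=n,\qquad k_j=\max\{g(k_{j-1}),K\}.\tag{2.4}
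$$

For large $N$ they decrease strictly until they first reach $K$, say at $k_J=K$. For $t\in D_n$, let $I(t)$ be the set of curves observed at all of $[t]_{k_0},\dots,[t]_{k_J}$, and set

$$
\tilde\mu(t)=\hat\mu([t]_K)+\sum_{j=1}^J\operatorname*{median}_{i\in I(t)}\big\{X_i([t]_{k_{j-1}})-X_i([t]_{k_j})\big\}.\tag{2.5}
$$

An empty median is zero, and $\tilde\mu$ is extended to $[0,1]$ by linear interpolation. The idea of estimating the links of a chain robustly is taken from Bartl and Mendelson (2025), who consider independent, complete observations.

If $\Lambda\ne\log^*$, define $\lambda(x)$ by $\Lambda(1/\lambda(x))=x$. Thus $\lambda(x)$ equals $2^{-x}$ or $2^{-2^x}$.

**Theorem 2.7.** Let $\alpha\in(0,1/2)$ and let $\omega$ be a modulus. Suppose first that $\mathcal P$ is one of the three classes with $\Lambda\neq\log^*$. There are $c,C>0$, depending only on $q,\vartheta,\chi,M,\alpha$, such that the following holds for all large $N$.

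i) Let $n$ be the smallest integer with $2^{-n}\le\lambda(cN)$. Then the band $\tilde\mu\pm\{CN^{-1/2}+\omega(\lambda(cN))\}$ is honest.

ii) For every honest band there is some $(P,\mu)\in\mathcal P\times\mathcal M_\omega$ under which its width is at least $\omega(\lambda(CN))/2$ with probability at least $1/2-\alpha$.

Consequently, root-$N$ bands exist for these classes if and only if

$$
\omega(h)=\mathcal O\big(\Lambda(1/h)^{-1/2}\big),\qquad h\downarrow0.\tag{2.6}
$$

iii) For $\mathcal P_{\rm ind}$ with $\vartheta=1/2$, root-$N$ bands exist for every modulus. The same is true for every $\vartheta\le1/2$ on the subclass of $\mathcal P_{\rm ind}$ with $O_i\equiv1$.

**Remark 2.8** (Details on Theorem 2.7).

*I) Two obstructions.* For $\mathcal P_{\rm dep}$, the lower bound uses bounded, fully observed curves. A noise spike that persists through the whole sample cannot be distinguished from a spike in the mean. For $\mathcal P_{\rm ind}$, it uses noise that is constant in $t$, together with outages that leave a short interval unobserved in all $N$ curves.

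*II) The gain from medians.* For $q=4$, the exponent $3/2$ in (2.2) improves to $1/2$ in (2.6). If (2.6) holds with $o$ in place of $\mathcal O$, the proof also shows that $\tilde\mu\pm z_{1-\alpha}N^{-1/2}$ has asymptotic coverage exactly $1-\alpha$ at every $(P,\mu)$. The rougher means are then covered with the same width as in (2.1).

## A Supplementary Material

Constants $C$ may change from line to line. They depend only on $q,\vartheta,\chi,M$, and in Section A.6 also on $\alpha$. We assume throughout that $N$ exceeds such a constant.

A centered sequence $\xi_i(t)=G(t,\mathcal F_i)$ is called *regular* if it satisfies (C) and (D) with $C$ in place of $M$, and if $|\xi_i|_\infty\le F_i$ for some $F_i=F(\mathcal F_i)$ with $\|F_0\|_q\le C$. In the independent case we also require that $\xi_i$ depends on $\eta_i$ only. We write $S_\xi=\sum_{i\le N}\xi_i$. The symbols $\rho_i$ denote i.i.d. symmetric signs, viewed as constant functions and independent of all other variables.

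### A.1 Lemmas about Dependence

For $m\ge1$ put $Y_i^{[m]}=\mathbb E[Y_i\mid\eta_{i-m+1},\dots,\eta_i]$, and put $Y_i^{[0]}=\mathbb EY_i$. The first part of the next lemma is standard.

**Lemma A.1.** (a) Let $Y_i=G(\mathcal F_i)$ be real and centered, with $\|Y_i-Y_i'\|_2\le a\chi^i$ for $i\ge0$. Then for every finite set $I$ and $m\ge0$,

$$
\Big\|\sum_{i\in I}(Y_i-Y_i^{[m]})\Big\|_2\le Ca\chi^m\sqrt{|I|},\qquad\Big\|\sum_{i\in I}Y_i^{[m]}\Big\|_2\le Ca\sqrt{|I|}.
$$

(b) Under every $P\in\mathcal P$, the sequences $\varepsilon$, $O-\pi$ and $Z$ are regular, and $\|O_i(t)-O_i(s)\|_2\le C|t-s|^\vartheta$.

*Proof.* (a) We have $Y_i=\sum_{l\ge0}d_{i,l}$ with $d_{i,l}=Y_i^{[l+1]}-Y_i^{[l]}$. Since $d_{l,l}=\mathbb E[Y_l-Y_l'\mid\eta_0,\dots,\eta_l]$, stationarity gives $\|d_{i,l}\|_2\le a\chi^l$. For fixed $l$ the $d_{i,l}$ are orthogonal, because $d_{i,l}$ has conditional mean zero given $(\eta_j)_{j>i-l}$. Now sum over $l\ge m$ and over $l<m$, respectively.

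(b) Write $\Delta f=f(t)-f(s)$. Part (a) with $m=0$, together with (B), bounds $\|\Delta\varepsilon_i\|_2$ and $\|\Delta O_i\|_2$ by $C|t-s|^\vartheta$. Only the regularity of $Z$ remains. Omitting the index $i$, we have $Z-Z'=(O-O')\varepsilon+O'(\varepsilon-\varepsilon')$ and

$$
\begin{aligned}
\Delta Z-\Delta Z'={}&(O-O')(t)\,\Delta\varepsilon+O'(t)(\Delta\varepsilon-\Delta\varepsilon')\\&+(\Delta O-\Delta O')\,\varepsilon(s)+\Delta O'\,(\varepsilon-\varepsilon')(s).
\end{aligned}
$$

The two factors in each product are independent, so their 2-norms multiply. This gives (C) and (D), and we can take $F_i=|\varepsilon_i|_\infty$. ∎

### A.2 Proofs: Maximal Inequalities

Recall $K$ and $g$ from (2.3). Put $m_k=\lceil k/\log(1/\chi)\rceil$ in the dependent case and $m_k=1$ in the independent case. Let $r=\lceil8/\vartheta\rceil$.

**Lemma A.2.** Let $\xi$ be regular and let $l>k\ge\max\{g(l),K\}$ be integers. With probability at least $1-C2^{-k}$, we have for all $t\in[0,1]$ that

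$$
\#\big\{i\le N:|\xi_i([t]_l)-\xi_i([t]_k)|>2^{-\vartheta k/4}\big\}\le rm_k.
$$

*Proof.* For $u\in D_k$ let

$$
\operatorname{osc}_u(f)=\max\{|f(y)-f(u)|:y\in D_l,\ [y]_k=u\}.
$$

Suppose that a process $f$ satisfies $\|f(t)-f(s)\|_2\le a|t-s|^\vartheta$. Write $f(y)-f(u)$ as the sum of the links $f([y]_j)-f([y]_{j-1})$ for $k<j\le l$. For fixed $u$ there are at most $2^{j-k}$ links at level $j$, each of 2-norm at most $a2^{-\vartheta j}$. Hence

$$
\|\operatorname{osc}_u(f)\|_2\le a\sum_{j=k+1}^l2^{(j-k)/2}2^{-\vartheta j}\le Ca\,2^{-\vartheta k/2}.\tag{A.1}
$$

The last step uses $k\ge g(l)$. If $\vartheta<1/2$, the sum is at most $C2^{(l-k)/2-\vartheta k}$, and $l-k\le\vartheta k$. If $\vartheta=1/2$, it is at most $l2^{-k/2}$, and $l\le2^{k/4}$.

Put $m=m_k$ and $x=2^{-\vartheta k/4}/2$. Note that $N\le2^{\vartheta k/4}$. By (A.1), Lemma A.1(a) and Chebyshev's inequality,

$$
\mathbb P\big(\operatorname{osc}_u(\xi_i^{[m]})>x\big)\le C2^{-\vartheta k/2},\qquad\mathbb P\big(\operatorname{osc}_u(\xi_i-\xi_i^{[m]})>x\big)\le C\chi^{2m}2^{-\vartheta k/2}.
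$$

In the independent case the second event has probability zero. In the dependent case, its union over $i\le N$ and $u\in D_k$ has probability at most $C2^k\chi^{2m}\le C2^{-k}$.

Suppose that for some $u$ the first event occurs for more than $rm$ indices. Then $r$ of them are congruent modulo $m$, and the corresponding processes $\xi_i^{[m]}$ are independent. A union bound over $u$ and over such $r$-tuples bounds the probability of this by

$$
2^{k+1}N^r\big(C2^{-\vartheta k/2}\big)^r\le C2^{k-r\vartheta k/4}\le C2^{-k}.
$$

The claim follows because $\operatorname{osc}_u$ is subadditive. ∎

**Lemma A.3.** (a) The levels (2.4) satisfy

$$
\sum_{j=1}^J2^{-\vartheta k_j/4}\le\frac CN,\qquad\sum_{j=1}^Jm_{k_j}\le C\big(\Lambda(2^n)+\log N\big).
$$

(b) Let $\xi$ be regular and $p\ge4$. With probability at least $1-C/N$, the following holds for every $t\in\mathcal T_p$: all but at most $C(\Lambda(p)+\log N)$ indices $i\le N$ satisfy $|\xi_i(t)-\xi_i([t]_K)|\le C/N$.

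*Proof.* (a) The $k_j$ are distinct integers, each at least $K$. This gives the first bound. There is a constant $c_0<1$ with $g(k)\le c_0k$ for all $k\ge K$, so the levels decrease geometrically except possibly in the last step. Thus $\sum_{j=1}^Jk_j\le C(g(n)+K)$ and $J\le C\log n$. This settles both dependent cases and the independent case with $\vartheta<1/2$. If $\vartheta=1/2$, then $g(g(k))\le\log k$ for all $k\ge K$. Hence $J\le2\log^*n+2$, which settles the last case.

(b) Take $n=K+\lceil\vartheta^{-1}\log p\rceil$. By Chebyshev's inequality,

$$
\mathbb P\Big(\max_{i\le N}\max_{t\in\mathcal T_p}|\xi_i(t)-\xi_i([t]_n)|>1/N\Big)\le CpN^32^{-2\vartheta n}\le C/N.
$$

Apply Lemma A.2 to each pair $(l,k)=(k_{j-1},k_j)$. The failure probabilities sum to at most $C2^{-K}\le C/N$. For a given $t$, discard the indices counted in that lemma at any of the $J$ steps. By (a), every remaining index satisfies the asserted bound, and at most $C(\Lambda(2^n)+\log N)$ indices are discarded. Finally, $2^n\le\max\{p,N\}^C$, so $\Lambda(2^n)\le C(\Lambda(p)+\log N)$. ∎

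For the coarse levels we use Lemma 8 of Chernozhukov et al. (2015). It states that independent centered vectors $V_b\in\mathbb R^d$, $d\ge2$, satisfy

$$
\mathbb E\max_{y\le d}\Big|\sum_bV_{by}\Big|\le C\big(\sigma\sqrt{\log d}+B\log d\big),\tag{A.2}
$$

where $\sigma^2=\max_y\sum_b\mathbb EV_{by}^2$ and $B=\|\max_{b,y}|V_{by}|\|_2$.

**Lemma A.4.** If $\xi$ is regular and $0\le k\le K$, then

$$
\mathbb E\max_{t\in D_K}|S_\xi(t)-S_\xi([t]_k)|\le C\big(2^{-\vartheta k/2}\sqrt N+N^{1/q}\log^3N\big).
$$

In particular, $\mathbb E\max_{D_K}|S_\xi|\le C\sqrt N$.

*Proof.* Let $m=m_K\le C\log N$. Replacing $\xi$ by $\xi^{[m]}$ changes nothing in the independent case. In the dependent case, Lemma A.1(a) shows that it changes the expectation by at most $C2^{K/2}\chi^m\sqrt N\le C$.

Split $\{1,\dots,N\}$ into consecutive blocks of length $m$, the last possibly shorter. The sums of $\xi_i^{[m]}$ over the odd blocks are independent, and so are those over the even blocks. For $k<j\le K$, apply (A.2) to each of these two families, with coordinates given by the block sums of $\xi_i^{[m]}(y)-\xi_i^{[m]}([y]_{j-1})$, $y\in D_j$. Lemma A.1(a) gives $\sigma^2\le CN2^{-2\vartheta j}$. Moreover,

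$$
B\le2m\big\|\max_{i\le N}F_i^{[m]}\big\|_q\le CmN^{1/q}.
$$

Level $j$ therefore contributes at most $C(\sqrt{Nj}\,2^{-\vartheta j}+jmN^{1/q})$, and we sum over $j$. For the last claim, take $k=0$ and apply Lemma A.1(a) at $t=0$ and $t=1$. ∎

### A.3 Proof: Theorem 2.3 i)

We first consider the limit. By Lemma A.1, the increments of the Gaussian process $\pi W$ have 2-norm at most $C|t-s|^\vartheta$. The Kolmogorov–Chentsov theorem therefore provides a continuous version of $W$. The sequences $\pi\varepsilon_i$ and $(O_i-\pi)\varepsilon_i$ are uncorrelated at all lags and sum to $Z_i$, so (E) gives $\operatorname{Var}W(t)\ge1/M$. As the norm of a nonzero centered Gaussian element of $\mathcal C[0,1]$, the variable $|W|_\infty$ has a continuous distribution function (Tsirelson, 1975).

Let $\xi\in\{Z,O-\pi\}$ and $L_N=C(\Lambda(p_N)+\log N)=\mathcal O(N^\kappa)$. On the event of Lemma A.3(b), we have for every $x>0$

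$$
\max_{t\in\mathcal T_p}|S_\xi(t)-S_\xi([t]_K)|\le C+2\max_{|I|\le L_N}\sum_{i\in I}F_i\le C+2L_Nx+2x^{1-q}\sum_{i\le N}F_i^q\,\mathbb I\{F_i>x\}.
$$

Take $x=\delta N^{1/2-\kappa}$ with $\delta>0$ fixed. Since $(1/2-\kappa)(q-1)=1/2$, the right side has expectation

$$
\mathcal O(\delta\sqrt N)+2\delta^{1-q}\sqrt N\,\mathbb E\big[F_0^q\,\mathbb I\{F_0>x\}\big]=\mathcal O(\delta\sqrt N)+o(\sqrt N).
$$

As $\delta$ is arbitrary, the left side is $o_{\mathbb P}(\sqrt N)$. Together with Lemma A.4, this gives for every $\delta>0$

$$
\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\max_{t\in\mathcal T_p}|S_\xi(t)-S_\xi([t]_k)|>\delta\sqrt N\Big)=0,\tag{A.3}
$$

as well as $\max_{\mathcal T_p}|S_\xi|=\mathcal O_{\mathbb P}(\sqrt N)$. In particular, $\hat N/N-\pi$ tends to zero in probability, uniformly on $\mathcal T_p$. Hence

$$
\widehat T_N=\max_{t\in\mathcal T_p}\frac{|S_Z(t)|}{\sqrt N\,\pi(t)}+o_{\mathbb P}(1).
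$$

Let $R_{N,k}$ be the same maximum taken over $D_k$. For $p\ge2^k$ we have $\{[t]_k:t\in\mathcal T_p\}=D_k$. By (A.3) and (B), it follows that

$$
\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb P(|\widehat T_N-R_{N,k}|>\delta)=0.
$$

A centered scalar sequence $Y_i=G(\mathcal F_i)$ with $\sum_i\|Y_i-Y_i'\|_2<\infty$ satisfies the CLT with its long-run variance (Wu, 2005). The Cramér–Wold device thus gives $R_{N,k}\overset d\to\max_{D_k}|W|$ for fixed $k$. These limits increase to $|W|_\infty$, and Theorem 3.2 of Billingsley (1999) completes the proof. ∎

### A.4 Spike Trains and Proof of Theorem 2.3 ii)

For $0<\delta\le1/8$, put $v(\delta)=\delta^{1/(1-2\vartheta)}$ if $\vartheta<1/2$ and $v(\delta)=2^{-1/\delta}$ if $\vartheta=1/2$. In both cases $v(\delta)\le\delta$.

**Lemma A.5.** Let $0<w\le1$, $0<\delta\le w/8$ and $v=v(\delta)$. There is a $w$-periodic function $f=f_{w,\delta}:\mathbb R\to[0,1]$, with Lipschitz constant at most $1/v$ and equal to one on $[-v,v]$, with the following property. If $U$ is uniform on $[0,1]$ and $\Phi=f(\cdot-wU)$, then $\bar f=\mathbb E\Phi(t)$ does not depend on $t$, and

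$$
\|\Phi(t)\|_2^2\le\bar f\le4\delta/w,\qquad\|\Phi(t)-\Phi(s)\|_2\le C\sqrt{\delta/w}\;|t-s|^\vartheta.
$$

*Proof.* For $b\le\delta$, let $\phi_b$ be the $w$-periodic function equal to $\min\{1,(2-|x|/b)_+\}$ on $[-w/2,w/2]$. It is nonzero on a fraction $4b/w$ of each period. With $h=|t-s|>0$, this gives

$$
\|\phi_b(t-wU)-\phi_b(s-wU)\|_2\le\sqrt{8b/w}\,\min\{1,h/b\}.\tag{A.4}
$$

For $\vartheta<1/2$, take $f=\phi_v$ and use $\min\{1,h/v\}\le(h/v)^\vartheta$.

For $\vartheta=1/2$, let $R=\lceil\delta^{-1/2}\rceil$ and $b_j=2^jv$, and take $f=R^{-1}\sum_{j=0}^{R-1}\phi_{b_j}$. All $b_j$ are at most $\delta$, because $2^{\sqrt y-y}\le1/y$ for $y\ge8$. By (A.4), the increment has 2-norm at most

$$
\frac1R\sqrt{\frac{8h}w}\,\sum_j\min\Big\{\sqrt{b_j/h},\sqrt{h/b_j}\Big\}\le C\sqrt{\frac{\delta h}w},
$$

since the sum is dominated by two geometric series. The other claims are immediate. ∎

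We will use the following *nesting property*, which holds because $2v\le w$. Whatever the value of $U$, every closed interval of length $2w$ contains a closed interval of length $2v$ that lies in $wU+w\mathbb Z+[-v,v]$. On this interval $\Phi=1$.

For the independent case, define

$$
w_1=1/2,\qquad w_{j+1}=v(w_j/N^2).\tag{A.5}
$$

The numbers $x_j=1/w_j$ are at least $N^2$ for $j\ge2$. For such $j$, this gives $x_{j+1}\le x_j^{2/(1-2\vartheta)}$ if $\vartheta<1/2$, and $x_{j+1}\le2^{x_j^2}\le2^{2^{x_j}}$ if $\vartheta=1/2$. Each step thus increases the scale $\Lambda$ of $\mathcal P_{\rm ind}$ by at most a constant. Since also $\Lambda(x_2)\le C\log N$, we obtain

$$
\Lambda(1/w_{j+1})\le C(j+\log N),\qquad j\ge1.\tag{A.6}
$$

**Lemma A.6.** Consider any of the four cases. Let $L\ge\log N$ be an integer and let $\beta\ge2$ satisfy $\beta L\le N$. There are a number $\bar p\ge4$ with $\Lambda(\bar p)\le C_1L$ and a centered sequence $\zeta_i=G(\cdot,\mathcal F_i)$ with continuous paths such that:

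(a) $\zeta$ satisfies (C) and (D) with $C/N$ in place of $M$;

(b) $\mathbb E|\zeta_0|_\infty^q\le C\beta L/N$;

(c) with probability at least $1-2e^{-\beta/2}$, we have $S_\zeta\ge L/4$ on a closed subinterval of $[0,1]$ of length $1/\bar p$.

In the independent case, $\zeta_i$ depends on $\eta_i$ only and $|\zeta_i|_\infty\le1$. The constant $C_1$ depends only on $\vartheta$ and $\chi$.

*Proof.* Let $U_i$ be i.i.d. uniform on $[0,1]$.

*Independent case.* Independently of the $U_i$, draw i.i.d. labels $\ell_i\in\{0,\dots,L\}$ with $\mathbb P(\ell_i=j)=\beta/N$ for $j\ge1$. If $\ell_i=j\ge1$, put $\Phi_i=f_{w_j,w_j/N^2}(\cdot-w_jU_i)$. Otherwise put $\Phi_i=0$. Define $\zeta_i=\Phi_i-\mathbb E\Phi_i$. The centering is a constant of size at most $4/N^2$, and Lemma A.5 gives (a) and (b).

Each label $j\ge1$ is absent from the sample with probability at most $e^{-\beta}$. By Markov's inequality, at least $L/2$ of these labels occur with probability at least $1-2e^{-\beta}$.

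Construct closed intervals $[0,1]=I_1\supset\dots\supset I_{L+1}$ of lengths $2w_j$ as follows. If label $j$ occurs, use the nesting property to choose $I_{j+1}\subset I_j$ on which the first $\Phi_i$ with that label equals one. Otherwise choose any subinterval of the required length. All $\Phi_i$ are nonnegative. Hence, on the above event, $S_\zeta\ge L/2-4/N\ge L/4$ on $I_{L+1}$. Take $\bar p=1/w_{L+1}$ and use (A.6).

*Dependent case.* Put $\delta=\chi^{2L}/N^2$ and $\Phi_i=f_{1/2,\delta}(\cdot-U_i/2)$. Let $B_i$ be i.i.d. Bernoulli variables with parameter $\beta/N$, independent of the $U_i$. Define the moving average

$$
\zeta_i=\sum_{l=0}^{L-1}\big(B_{i-l}\Phi_{i-l}-\beta\bar f/N\big).
$$

Then $\zeta_i-\zeta_i'=(B_0\Phi_0-B_0'\Phi_0')\,\mathbb I\{i<L\}$. Since $\sqrt\delta\le\chi^i/N$ for $i<L$, Lemma A.5 gives (a).

The total centering is at most $8/N^2$, and the uncentered sum is bounded by a binomial variable with mean $\nu=\beta L/N\le1$. The $q$th moment of this variable is at most $\sum_{k\ge1}k^q\nu^k/k!\le C\nu$, which gives (b).

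With probability at least $1-e^{-\beta/2}$, we have $B_j=1$ for some $1\le j\le N-L+1$. Then $S_\zeta\ge L-8/N$ wherever $\Phi_j=1$. This proves (c) with $\bar p=1/v(\delta)$. For both ranges of $\vartheta$, we have $\Lambda(\bar p)\le C\log(1/\delta)\le CL$. ∎

*Proof of Theorem 2.3 ii).* By assumption, we can choose integers $N_2<N_3<\cdots$ such that $L_s=\lceil4^sN_s^\kappa\rceil$ satisfies

$$
\Lambda(p_{N_s})>C_1L_s,\qquad\log N_s\le L_s\le N_s/s.
$$

Let $\zeta^{(s)}$, $s\ge2$, be independent sequences from Lemma A.6 with $(N,L,\beta)=(N_s,L_s,s)$. Put $a_s=s\sqrt{N_s}/L_s$ and

$$
\varepsilon_i=\rho_i+c\sum_{s\ge2}a_s\zeta_i^{(s)},\qquad O_i\equiv1.
$$

Because $\kappa(1-1/q)=1/2-1/q$, we have

$$
a_s\big\||\zeta_0^{(s)}|_\infty\big\|_q\le Cs^{1+1/q}N_s^{1/2-1/q}L_s^{-(1-1/q)}\le Cs^22^{-s},\qquad\frac{a_s}{N_s}\le s4^{-s}.
$$

The series therefore converges uniformly almost surely, and $\varepsilon_i$ has continuous paths. For small $c>0$, the series contributes at most 1 to the constants in (A), (C) and (D). Long-run variances of independent sequences add, so the term $\rho_i$ ensures (E). This mechanism belongs to $\mathcal P$.

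Now let $N=N_s$. Since $\Lambda$ is nondecreasing, $p_N$ exceeds the number $\bar p$ associated with $\zeta^{(s)}$. The interval in Lemma A.6(c) thus contains a grid point. Let $t^*$ be the first grid point that maximizes $S_{\zeta^{(s)}}$. With probability at least $1-2e^{-s/2}$,

$$
ca_sS_{\zeta^{(s)}}(t^*)\ge cs\sqrt N/4.
$$

The remainder $\varepsilon-ca_s\zeta^{(s)}$ satisfies (C) and is independent of $t^*$. By Lemma A.1(a), its sum at $t^*$ has second moment at most $CN$. Hence $\widehat T_{N_s}\ge cs/4-\mathcal O_{\mathbb P}(1)$ with probability tending to one. ∎

### A.5 Proofs: Corollaries 2.4 and 2.5

*Proof of Corollary 2.4.* The constant functions $\xi_i=\rho_i$ give a lower bound of order $\sqrt N$, and $N$ is a trivial upper bound. We may therefore assume that $N$ is large.

The processes in question are regular, with $q=4$, $\chi=1/2$ and $F_i=1$. Lemma A.3(b) gives

$$
\mathbb E\max_{t\in\mathcal T_p}|S_\xi(t)-S_\xi([t]_K)|\le C(\Lambda(p)+\log N),
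$$

because the failure event contributes at most $2N\cdot C/N$. Lemma A.4 completes the upper bound.

For the lower bound, it remains to treat $\Lambda(p)\ge\sqrt N$. Apply Lemma A.6 with $\beta=2$ and $L=\lfloor\min\{N/2,\Lambda(p)/(2C_1)\}\rfloor$. For large $N$ the process $\zeta$ is admissible and $p>\bar p$. Its expected maximum is at least $(1-2/e)L/4$. ∎

*Proof of Corollary 2.5.* The exponent in (2.2) is $-1/(2\kappa)$. For $\mu\in\mathcal M_\omega$, the quantity $\sqrt N|\mathcal I_p\hat\mu-\mu|_\infty$ differs from $\widehat T_N$ by at most $\sqrt N\omega(1/p)$.

Assume (2.2), and let $p_N\ge4$ be minimal with $\Lambda(p_N)\ge N^\kappa$. Then $\Lambda(p_N)=\mathcal O(N^\kappa)$ and $\sqrt N\omega(1/p_N)\to0$. Theorem 2.3 i) gives the coverage.

Conversely, suppose that a sequence $p_N$ yields coverage $1-\alpha$ throughout the class. Theorem 2.3 ii) forces $\Lambda(p_N)\le A_0N^\kappa$ for some $A_0$. We claim that also $\sqrt N\omega(1/p_N)\to0$.

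Otherwise, there are $a>0$ and a subsequence $N_s$ with $\sqrt{N_s}\,\omega(1/p_{N_s})\ge2a$ and $p_{N_{s+1}}\ge2p_{N_s}$. Let $A$ be the complement in $[0,1]$ of the disjoint open intervals $(1/p_{N_s},2/p_{N_s})$, and put $\mu(t)=\omega(\operatorname{dist}(t,A))$. This function lies in $\mathcal M_\omega$, because $\omega$ is subadditive. It vanishes at the endpoints of the $s$th interval and, by concavity of $\omega$, is at least $a/\sqrt{N_s}$ at its midpoint. Take $\varepsilon_i=\rho_i$ and $O_i\equiv1$. Coverage at $N=N_s$ then requires

$$
-z_{1-\alpha}+a\le N^{-1/2}\sum_{i\le N}\rho_i\le z_{1-\alpha}.
$$

The limiting probability of this event is below $1-\alpha$, which proves the claim.

For small $h$, let $N$ be the largest integer with $A_0N^\kappa<\Lambda(1/h)$. Then $p_N<1/h$, so $\omega(h)\le\omega(1/p_N)=o(N^{-1/2})$. This is (2.2). ∎

### A.6 Proof: Theorem 2.7

**Upper bounds.** Lemma A.4 and Markov's inequality show that $\min_{D_K}\hat N\ge N/(2M)$ with probability at least $1-CN^{-1/2}$. With probability at least $1-C/N$, the conclusion of Lemma A.2 holds for both $\varepsilon$ and $O-\pi$ at all steps $(k_{j-1},k_j)$. We work on these events and call the indices counted in Lemma A.2 *exceptional*. We claim that for every $t\in D_n$,

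$$
|I(t)|\ge\frac N{4M},\quad\text{and each step has fewer than }\frac N{8M}\text{ exceptional indices for }\varepsilon.\tag{A.7}
$$

Consider the setting of i). If $i$ is not exceptional for $O-\pi$ at step $j$, then

$$
|O_i([t]_{k_{j-1}})-O_i([t]_{k_j})|\le2^{-\vartheta k_j/4}+M2^{-\vartheta k_j}<1,
$$

so the two indicators agree. Thus $I(t)$ contains every curve that is observed at $[t]_K$ and is never exceptional. We have $\Lambda(2^n)\le cN+1$. By Lemma A.3(a), the total number of exceptional indices is at most $C(cN+\log N)$. For small $c$, this proves (A.7).

In the setting of iii), choose any $n\ge K$ with $\omega(2^{-n})\le1/N$. Each step has at most $r$ exceptional indices. If $O_i\equiv1$, then (A.7) is clear. If $\vartheta=1/2$, Lemma A.1(b) gives $\mathbb P(O_i(s)\ne O_i(t))\le C|t-s|$. Summing over neighboring points shows that, for $u\in D_K$, the function $O_i$ is nonconstant on $\{y\in D_n:[y]_K=u\}$ with probability at most $C2^{-K}$. The probability that this happens for two curves at a common $u$ is at most $CN^22^{-K}\le C/N$. Outside this event, $|I(t)|\ge N/(2M)-1$ for all $t$, and (A.7) follows.

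Under (A.7), more than half of the values entering the $j$th median in (2.5) lie within $2^{-\vartheta k_j/4}$ of $\mu([t]_{k_{j-1}})-\mu([t]_{k_j})$. Hence so does the median. We sum these errors by Lemma A.3(a), use that $\tilde\mu=\hat\mu$ on $D_K$, and add the interpolation error. This gives

$$
\Big|\,|\tilde\mu-\mu|_\infty-\max_{D_K}|\hat\mu-\mu|\,\Big|\le C/N+\omega(2^{-n}).\tag{A.8}
$$

Moreover, $\max_{D_K}|\hat\mu-\mu|\le(2M/N)\max_{D_K}|S_Z|$. By Lemma A.4, the right side exceeds $CN^{-1/2}$ with probability at most $\alpha/2$, for a suitable $C$. All bounds are uniform over the class, so i) and iii) follow. Remark 2.8 II) follows from (A.8) and Theorem 2.3 i) with $p=2^K$.

**Lower bound for $\mathcal P_{\rm dep}$.** Put

$$
L=\lceil4N/(1-2\alpha)\rceil,\quad\delta=\chi^{2L}/N^2,\quad f=f_{1/2,\delta},\quad v=v(\delta),\quad b=\omega(v).
$$

Then $\Lambda(1/v)\le CN$, so $b\ge\omega(\lambda(CN))$. Also $b\le1$ for large $N$. The functions $\mu_u=bf(\cdot-u/2)$, $u\in[0,1]$, lie in $\mathcal M_\omega$, since concavity gives $\omega(v)\min\{1,h/v\}\le\omega(h)$.

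Let $U_i$ be i.i.d. uniform on $[0,1]$, and put $V_i=(\max_{i-L<j\le i}U_j)^L$. Each $V_i$ is uniform. Consider the two fully observed samples

$$
X_i=\rho_i+\mu_{V_i},\qquad X_i^*=\rho_i+\mu_{V_1},\qquad1\le i\le N.
$$

The first has the constant mean $b\bar f$. Its noise is bounded by 2 and does not depend on $\eta_0$ at lags $i\ge L$. At lags $i<L$, conditions (C) and (D) follow from Lemma A.5 and $\sqrt\delta\le\chi^i/N$. The term $\rho_i$ ensures (E), so this mechanism belongs to $\mathcal P_{\rm dep}$. Conditionally on $V_1$, the second sample has mean $\mu_{V_1}$ and noise $\rho_i$, and it also belongs to the model.

The two samples coincide if the largest of $U_{2-L},\dots,U_N$ has its index in $\{N-L+1,\dots,1\}$. This event has probability

$$
\frac{L-N+1}{L+N-1}\ge1-\frac{2N}L\ge\frac12+\alpha.
$$

An honest band fails on each sample with probability at most $\alpha$. With probability at least $1/2-\alpha$, the band computed from the first sample therefore contains both $b\bar f$ and $\mu_{V_1}$. Its width is then at least $b(1-\bar f)\ge b/2$.

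**Lower bound for $\mathcal P_{\rm ind}$ with $\vartheta<1/2$.** Let $\varepsilon_i=\rho_i$. With $w_j$ from (A.5), let curve $i$ be missing exactly on

$$
\bigcup_{j=1}^NH_{i,j},\qquad H_{i,j}=w_jU_i+w_j\mathbb Z+[-w_{j+1},w_{j+1}].
$$

We have $\mathbb P(t\in H_{i,j})\le2/N^2$, so $\pi\ge1-2/N$. The probability that $H_{i,j}$ contains exactly one of $s$ and $t$ is at most

$$
\frac{2\min\{|t-s|,2w_{j+1}\}}{w_j}\le\frac{4w_{j+1}^{1-2\vartheta}}{w_j}|t-s|^{2\vartheta}=\frac4{N^2}|t-s|^{2\vartheta}.
$$

Thus $|\pi(t)-\pi(s)|\le\|O_i(t)-O_i(s)\|_2\le2N^{-1/2}|t-s|^\vartheta$, and the mechanism belongs to $\mathcal P_{\rm ind}$.

Put $h=w_{N+1}$. By (A.6), $h\ge\lambda(CN)$. Applying the nesting property successively to $H_{1,1},\dots,H_{N,N}$ gives an interval of length $2h$ in $[0,1]$ on which no curve is observed. It contains one of the cells $Q_a=((a-1)h,ah)$, $1\le a\le\lfloor1/h\rfloor$. Let $a^*$ be the index of the first completely unobserved cell.

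For $\theta\in\{0,1\}^{\lfloor1/h\rfloor}$, define

$$
\mu_\theta(t)=\omega(\operatorname{dist}(t,A_\theta)),\qquad A_\theta=[0,1]\setminus\bigcup_{a:\theta_a=1}Q_a.
$$

These functions lie in $\mathcal M_\omega$. Draw $\theta$ uniformly and independently of $(\varepsilon_i,O_i)_i$, and let $\theta^*$ be obtained by flipping coordinate $a^*$. Then $\theta^*$ is also uniform and independent of $(\varepsilon_i,O_i)_i$. The means $\mu_\theta$ and $\mu_{\theta^*}$ differ only on $Q_{a^*}$, so they produce identical data.

An honest band therefore contains both with probability at least $1-2\alpha$. Its width is then at least $\omega(h/2)\ge\omega(\lambda(CN))/2$. By averaging, the width bound holds with at least this probability for some fixed $\theta$. This proves ii).

**The criterion (2.6).** If (2.6) holds, then $\omega(\lambda(cN))=\mathcal O(N^{-1/2})$, and i) provides root-$N$ bands. Conversely, if root-$N$ bands exist, then ii) gives $\omega(\lambda(CN))=\mathcal O(N^{-1/2})$. For small $h$, take $N=\lfloor\Lambda(1/h)/C\rfloor$. Then $h\le\lambda(CN)$, and (2.6) follows from the monotonicity of $\omega$. ∎
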